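# Memory Tradeoffs in Adversarially Robust Kalman Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman filter for a system with $n$ states runs on $n$ states of its own. Its adversarially robust counterpart, introduced by Zhang, Lee, Hassani and Matni, is defined by a stochastic program whose size grows with the horizon. We ask how many states this filter needs. We show that it is a static combination of $n$ ordinary Kalman filters tuned to different sensor noise levels, and that it converges to a time-invariant filter of order at most $n^2$. For almost every system and every sufficiently small budget $\varepsilon$, the order is exactly $n^2$, and the best linear filter with $r$ states, $n\le r<n^2$, has excess risk $\Theta(\varepsilon^{2\lfloor r/n\rfloor})$. In the worst case over systems and budgets, $\Theta(n\log n/\log\rho)$ states are necessary and sufficient to come within a factor $\rho\in[2,n]$ of the optimal risk. Thus filters of plant order can lose a factor polynomial in $n$, while a bank of $O(\log n)$ Kalman filters comes within any fixed factor greater than one.

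## 1 Introduction

Much of the practical value of the Kalman filter comes from its recursive form: however long the measurement record is, $n$ numbers summarize it. Robust designs do not always keep this property. The central $\mathcal H_\infty$ filter has the order of the plant, but the steady-state Wasserstein-robust filter has no finite-dimensional realization [7].

Zhang, Lee, Hassani and Matni [1] proposed a robust filter modeled on adversarial training. An adversary sees the realized trajectory and adds an $\ell^2$-bounded perturbation to the measurements. The filter is the linear map that minimizes the expected squared error under this attack. They compute it by stochastic gradient descent over a matrix acting on the whole record. They also note that the techniques giving a recursion for scalar regression do not carry over to vector states, and they leave the infinite horizon open.

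In this paper, we ask *how many states adversarial robustness costs*. Our contributions are the following:

- We show that at every horizon, and along the whole robustness-accuracy Pareto boundary, the optimal filter is a bank of $n$ Kalman filters with inflated sensor noise. The finite-horizon optima converge to a steady-state filter of order at most $n^2$ (Theorem 1).

- We show that the order is generically equal to $n^2$ at small budgets, and we determine the excess risk at every order between $n$ and $n^2$. It drops by a factor of order $\varepsilon^2$ at each multiple of $n$, and by at most a constant factor in between (Theorem 2).

- We construct banks of logarithmically many Kalman filters that are near-optimal for every system, budget and horizon. Their inflation levels do not depend on the system, and the guarantee involves no condition number (Theorem 3).

- We prove a matching lower bound for all linear time-invariant filters. The worst-case order needed for approximation ratio $\rho$ is $\Theta(n\log n/\log \rho)$ (Theorem 4 and Corollary 1).

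Section 2 sets up the problem and identifies the optimal filter. Section 3 presents the tradeoffs between order and risk, and Section 4 works through an example. Section 5 concludes. Proofs are in the appendices.

### 1.1 Related Work

**Adversarially robust linear estimation:** For a scalar response, the optimal robust linear predictor is a ridge estimator whose parameter solves a scalar fixed-point equation; see Javanmard et al. [2] and Xing et al. [3]. Theorem 1 extends this equation to vector responses, where the parameter becomes a matrix. Our Lemma 1(a) is a matrix form of a risk proxy used in the scalar case [4]. For vector signals, Krainovic et al. [5] show that one level of injected noise is asymptotically optimal for subspace denoising, and give evidence that it is suboptimal for general inverse problems. Lee et al. [6] study an infinite-horizon problem in which cost and attack power are averaged over time. That differs from the limit of the problem in [1], where the whole budget is aimed at one estimate.

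**Order of optimal robust designs:** Optimal designs can be non-rational [7], or rational with order unbounded in terms of the plant order [8]. Closest to Theorem 1 is the work on multi-objective and generalized $\mathcal H_2$ design by Khargonekar and Rotea [9], Rotea [10] and Wilson [11]. From that literature we take the principle that a monotone criterion in finitely many gramians is optimized by a weighted $\mathcal H_2$ design, which is rational but may exceed plant order. We are not aware of earlier counterparts of Theorems 2–4.

**Rational approximation:** The proof of Theorem 3 uses a form of the error identity behind the ADI method for Sylvester equations; see Beckermann and Townsend [12]. Bounds of that kind depend on the spectra of the coefficients. We remove this dependence by first replacing the risk with a Lipschitz envelope of Pasch–Hausdorff type [15]. Our lower bounds use the classical link between order and Hankel rank.

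## 2 Structure of the Adversarially Robust Kalman Filter

### 2.1 Filters, Risks and Order

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
where $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^p$. The vectors $x_0,w_t,v_t$ are independent centered Gaussians with covariances $\Sigma_0,\Sigma_w,\Sigma_v$.

**Assumption 1.** The pair $(A,C)$ is observable and $\Sigma_0,\Sigma_w,\Sigma_v\succ0$.

We do not assume that $A$ is stable. We write $\|\cdot\|$ for the Euclidean and operator norms. As in [1], all filters are linear.

Stack the measurements newest first, $Y_N=(y_N,\dots,y_0)$. A filter at horizon $N$ is a matrix $L=[L_0\ \cdots\ L_N]$ with $n\times p$ blocks. Its standard and adversarial risks are
$$\mathrm{SR}(L)=\mathbb E\|x_N-LY_N\|^2,\qquad \mathrm{AR}(L)=\mathbb E\max_{\|\delta\|\le\varepsilon}\|x_N-L(Y_N+\delta)\|^2 .$$
We fix $\theta\in(0,1]$, put $\bar\varepsilon=\sqrt\theta\,\varepsilon$, and minimize
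$$\mathrm R(L)=(1-\theta)\,\mathrm{SR}(L)+\theta\,\mathrm{AR}(L).$$
The choice $\theta=1$ gives the adversarially robust Kalman filter, and varying $\theta$ traces the Pareto boundary of [1].

With $E_s=A^s-\sum_{j\le s}L_jCA^{s-j}$, the nominal error is
$$x_N-LY_N=E_Nx_0+\sum_{s<N}E_sw_{N-1-s}-\sum_{s\le N}L_sv_{N-s}. \tag{1}$$
Let $S(L)$ be its covariance and let $G(L)=LL^\top$. The maps $L$ and $G(L)^{1/2}$ send their unit balls onto the same ellipsoid. Hence $\mathrm R(L)=\Phi(S(L),G(L))$, where
$$\Phi(S,G)=(1-\theta)\operatorname{tr}S+\theta\,\mathbb E\max_{\|u\|\le\varepsilon}\|e+G^{1/2}u\|^2,\qquad e\sim\mathcal N(0,S). \tag{2}$$

**Definition 1.** A *steady-state filter* ($N=\infty$) is a sequence $L=[L_0\ L_1\ \cdots]$ for which $(L_s)$ and $(E_s)$ are square summable. Its risk is $\Phi(S(L),G(L))$, with
$$S(L)=\sum_{s\ge0}\big(E_s\Sigma_wE_s^\top+L_s\Sigma_vL_s^\top\big).$$
Its *order* is the least $r$ such that $L_s=C_fA_f^{s-1}B_f$ for all $s\ge1$, for some $B_f$, $C_f$ and $A_f\in\mathbb R^{r\times r}$.

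The steady-state risk is the limit of the horizon-$N$ risks of the truncations of $L$. For sequences excluded by Definition 1, those risks diverge. The order is the smallest state dimension of a realization $\xi_{t+1}=A_f\xi_t+B_fy_t$, $\hat x_t=C_f\xi_t+L_0y_t$.

**Lemma 1.** *Let $S,G,D,D'\succeq0$.*

*(a)* $\operatorname{tr}S+\bar\varepsilon^2\|G\|\le\Phi(S,G)\le\big(\sqrt{\operatorname{tr}S}+\bar\varepsilon\|G\|^{1/2}\big)^2$.

*(b)* $\Phi(S+D,G+D')\ge\Phi(S,G)+\operatorname{tr}D$.

*(c) The map $(X,Y)\mapsto\Phi(XX^\top,YY^\top)^{1/2}$ is a norm on pairs of square-summable matrices with $n$ rows.*

### 2.2 Kalman Filters with Inflated Sensor Noise

For $\lambda\ge0$, let $K(\lambda)$ be the Kalman filter designed for sensor covariance $\Sigma_v+\lambda I$. Write $K=K(0)$, and set $K(\infty)=0$ by convention. In steady state, the blocks of $K(\lambda)$ are $F_\lambda^sB_\lambda$, where $B_\lambda$ is the Kalman gain and $F_\lambda=(I-B_\lambda C)A$ is Schur stable. In particular, $K(\lambda)$ has order at most $n$.

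The next lemma is the innovations form of the Youla parametrization.

**Lemma 2.** *For each $N\le\infty$ there are a matrix $S_0\succ0$ and a bounded operator $W$ such that $Z\mapsto L=K+ZW$ is a bijection from square-summable matrices onto filters, and*
$$S(L)=S_0+ZZ^\top .$$
*With $J=W^\top W$, the inflated filters and their parameters are*
$$K(\lambda)=K(I+\lambda J)^{-1},\qquad Z(\lambda)=-\lambda K(\lambda)W^\top\qquad(0\le\lambda<\infty). \tag{3}$$

### 2.3 Solving the Outer Minimization

For $S,G\succ0$, let $\tilde e=e+G^{1/2}u$ be the error under the optimal attack in (2). It can be computed by Algorithm 1 of [1]. Define
$$P=(1-\theta)I+\theta\,\mathbb E[\tilde ee^\top]S^{-1},\qquad Q=\theta\varepsilon\,\mathbb E\frac{\tilde e\tilde e^\top}{\sqrt{\tilde e^\top G\tilde e}},\qquad \Lambda(S,G)=P^{-1}Q. \tag{4}$$

**Theorem 1.** *For every $N\le\infty$ and $\varepsilon>0$, the risk $\mathrm R$ has a unique minimizer $\hat L$.*

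*(i) There are a basis $t_1,\dots,t_n$ of $\mathbb R^n$ and numbers $\lambda_i\in[0,\infty]$ such that*
$$t_i^\top\hat L=t_i^\top K(\lambda_i),\qquad i=1,\dots,n. \tag{5}$$
*In particular, the steady-state minimizer has order at most $n^2$.*

*(ii) A filter $L$ of full row rank equals $\hat L$ if and only if*
$$L+\Lambda LJ=K,\qquad \Lambda=\Lambda(S(L),G(L)). \tag{6}$$
*In that case $\Lambda$ is diagonalizable with nonnegative eigenvalues, and (5) holds with its eigenvalues and left eigenvectors.*

*(iii) As $N\to\infty$, the horizon-$N$ minimizers, padded with zeros, converge in Frobenius norm to the steady-state minimizer.*

The robust filter therefore runs $n$ Kalman filters in parallel and takes one coordinate, in the basis $(t_i)$, from each. In the full-rank case, it is determined by a fixed-point equation for one $n\times n$ matrix, whatever the horizon. For $n=1$, $\theta=1$ and $c_0=\sqrt{2/\pi}$, this equation reads
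$$\lambda\big(1+c_0\varepsilon\sqrt{G/S}\big)=c_0\varepsilon\sqrt{S/G}+\varepsilon^2,$$
which has the form found in [3, Proposition 1].

## 3 Order-Risk Tradeoffs in Robust Filtering

The bank (5) discards all but one coordinate of each Kalman filter, so one might expect a much smaller realization. We show that in general there is none, and then quantify what smaller filters can achieve.

### 3.1 Tradeoffs for Small Budgets

Let $N=\infty$ and $G_0=KK^\top$. If $F_0$ has distinct eigenvalues, then for $\lambda$ near zero
$$F_\lambda^sB_\lambda=\sum_{j=1}^na_j(\lambda)^sM_j(\lambda), \tag{7}$$
where the eigenvalues $a_j(\lambda)$ and the matrices $M_j(\lambda)\in\mathbb C^{n\times p}$ are analytic in $\lambda$.

**Definition 2.** A system is *regular* if the following two conditions hold.

- **(G1)** $G_0\succ0$, the eigenvalues of $F_0$ are distinct and nonzero, and $a_j'(0)\ne0$ for all $j$.
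- **(G2)** The matrix $Q_0=\mathbb E\big[ee^\top/\sqrt{e^\top G_0e}\big]$, with $e\sim\mathcal N(0,S_0)$, has distinct eigenvalues, and each of its eigenvectors $t$ satisfies $t^\top M_j(0)\neq0$ for all $j$.

**Lemma 3.** *For all $n\ge2$ and $p\ge1$, the regular systems form an open set of full Lebesgue measure among the tuples $(A,C,\Sigma_w,\Sigma_v)$ with $\Sigma_w,\Sigma_v\succ0$.*

**Theorem 2.** *For a regular system with $n\ge2$, there are $c,c',\varepsilon_0>0$ such that for all $0<\varepsilon\le\varepsilon_0$ and all $n\le r<n^2$,*
$$c\,\varepsilon^{2\lfloor r/n\rfloor}\ \le\ \inf_{\operatorname{order}(L)\le r}\mathrm R(L)-\mathrm R(\hat L)\ \le\ c'\varepsilon^{2\lfloor r/n\rfloor}.$$
*In particular, $\hat L$ has order exactly $n^2$. The upper bound is achieved by a static combination of $K(0),K(\varepsilon),\dots,K((\lfloor r/n\rfloor-1)\varepsilon)$.*

An arbitrarily weak adversary thus raises the order of the optimal filter from $n$ to $n^2$. The nominal Kalman filter has excess risk of order $\varepsilon^2$, and every filter with fewer than $2n$ states retains a fixed fraction of that excess. Combining two Kalman filters reduces it to $O(\varepsilon^4)$.

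### 3.2 Bounding the Order for Arbitrary Systems and Budgets

The constants in Theorem 2 depend on the system. The next bound is uniform.

**Theorem 3.** *Let $0<\eta\le1$ and $b\ge2$, and let $k\ge2$ be an integer. There is a set $\mathcal G\subset(0,\infty)$, depending only on $(n,\eta,b,k)$, with*
$$|\mathcal G|\le k\lceil\log_b(20n/\eta^3)\rceil$$
*and the following property. For every system with $n$ states, every $\varepsilon>0$ and every $N\le\infty$, there are $n\times n$ matrices $H_g$ summing to $I$ such that*
$$\mathrm R\Big(\sum_{g\in\mathcal G}H_gK(g\bar\varepsilon^2)\Big)\le(1+2\eta)\Big(1+\sqrt{8/\eta}\;b^2(1-1/b)^k\Big)^2\,\mathrm R(\hat L).$$

Taking $b=2$ and $k=\lceil4+\tfrac32\log_2(1/\eta)\rceil$ gives ratio at most $1+11\eta$ with
$$O\big(\log(2n/\eta)\log(2/\eta)\big)$$
Kalman filters. The inflation levels are the same at every horizon, so the bank can be run recursively. Only the read-out matrices $H_g$ depend on $N$. The best read-out solves a convex program whose number of variables does not depend on $N$.

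The factor $\log n$ cannot be removed, even by filters that are not built from Kalman filters.

**Theorem 4.** *For every $n\ge2$ and $\rho\ge1$, there are a budget $\varepsilon$ and a system with $n$ states, one sensor and $A^n=I$, such that every steady-state filter with $\mathrm R(L)\le\rho\,\mathrm R(\hat L)$ has order at least*
$$\frac{n\log n}{16\log(400\rho)}.$$

Equivalently, the worst-case approximation ratio of filters with $kn$ states is at least $n^{1/(16k)}/400$. For $k=1$, this covers every Luenberger observer and every retuning of the covariances in a steady-state Kalman filter.

Let $r(n,\rho)$ be the least $r$ such that every system with $n$ states admits, for every budget, a steady-state filter of order at most $r$ with $\mathrm R(L)\le\rho\,\mathrm R(\hat L)$.

**Corollary 1.** *For $n\ge2$ we have $r(n,1)=n^2$ and, with absolute implied constants,*
$$r(n,\rho)=\Theta\Big(\frac{n\log n}{\log\rho}\Big)\qquad(2\le\rho\le n).$$

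*Proof.* The first claim follows from Theorems 1 and 2 and Lemma 3. The lower bound in the second is Theorem 4. For the upper bound with $\rho<576$, use the choice above with $\eta=1/11$. For $\rho\ge576$, apply Theorem 3 with $\eta=1$, $k=2$ and $b=\rho^{1/8}$. The ratio is at most $24b^4\le\rho$, and the bank has at most $2\lceil8\log(20n)/\log\rho\rceil$ filters. ∎

## 4 An Explicit Example

Index coordinates by $0,\dots,n-1$, and let $U\mathbf e_i=\mathbf e_{i+1\bmod n}$ be the cyclic shift. The *ring system* is
$$(A,C,\Sigma_w,\Sigma_v)=(U,\ \mathbf e_0^\top,\ I/n,\ 2). \tag{8}$$
It consists of $n$ independent random walks that pass one sensor in turn. Coordinate $i$ holds the walk that was measured $i$ steps ago. The dynamics are orthogonal and the noise is isotropic, as in the main text of [1].

**The Kalman filters.** The predicted variance $X$ of the measured coordinate satisfies $X^2=X+2+\lambda$. Hence $B_\lambda=\beta_\lambda\mathbf e_0$ with $\beta_\lambda=2/(1+\sqrt{9+4\lambda})$. In the delay variable $d$, row $i$ of $K(\lambda)$ is
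$$\frac{\beta_\lambda d^{\,i}}{1-(1-\beta_\lambda)d^{\,n}}. \tag{9}$$
The eigenvalues of $F_\lambda$ are the $n$th roots of $1-\beta_\lambda$. Also $G_0=I/3$ and $S_0=\operatorname{diag}(s_i)$ with $s_i=1+i/n$. Thus (G1) holds.

The matrix $Q_0$ is diagonal, with entries $\sqrt3\,\mathbb E\big[s_ig_i^2/(\sum_ls_lg_l^2)^{1/2}\big]$ for a standard Gaussian $g$. Exchanging two coordinates of $g$ and comparing integrands shows that these entries increase strictly with $i$. Every row (9) has all $n$ poles, so (G2) holds too.

**The robust filter.** Flipping the sign of one walk and of its measurements preserves the problem. By uniqueness, row $i$ of $\hat L$ uses only the measurements of its own walk, so $S$, $G$ and $\Lambda$ are diagonal. For small $\varepsilon$, row $i$ of $\hat L$ is therefore (9) with $\lambda=\lambda_i$. The proof of Theorem 2 shows that the $\lambda_i$ are distinct.

This explains the count $n^2$. Each position in the state vector requires its own forgetting factor, and each walk visits every position. The filter must keep $n$ running averages of each of the $n$ walks. Theorem 4 is proved by rescaling the coordinates of (8) until logarithmically many of these forgetting factors are far apart.

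## 5 Conclusion

The adversarially robust Kalman filter is a bank of $n$ ordinary Kalman filters. Realizing it exactly takes $n^2$ states in general, and approximating its risk within a constant factor takes $\Theta(n\log n)$ states in the worst case. We have not optimized the constants in Corollary 1, and we do not know whether the dependence on $\eta$ in Theorem 3 is sharp. Our lower bounds concern linear time-invariant filters. It would be interesting to know whether nonlinear recursions can be robust with less memory.

## Appendix A: Proofs from Section 2

### A.1 Proof of Lemma 1

For a standard Gaussian sequence $g$,
$$\Phi(XX^\top,YY^\top)=(1-\theta)\|X\|_F^2+\theta\,\Psi(X,Y),\qquad \Psi(X,Y)=\mathbb E\max_{\|u\|\le\varepsilon}\|Xg+Yu\|^2. \tag{10}$$
Minkowski's inequality gives (c). Applying (c) to $(X,0)+(0,Y)$ gives the upper bound in (a). The lower bound follows by fixing $u$ in (2) along a top eigenvector of $G$.

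For (b), the ellipsoid of possible attacks grows with $G$. Write the error as $e+e'$, with $e'\sim\mathcal N(0,D)$ independent of $e$, and use the attack that is optimal for $e$ alone. The expected loss increases by $\operatorname{tr}D$. ∎

### A.2 Proof of Lemma 2

For finite $N$, take $W=\operatorname{Cov}(Y_N)^{-1/2}$. The Kalman error is independent of $Y_N$, which gives the formula for $S(L)$. Its covariance $S_0$ is positive definite because $(x_N,Y_N)$ is nondegenerate.

For $N=\infty$, identify sequences with power series in the delay $d$, so that $E(d)=(I-L(d)C)(I-dA)^{-1}$. Write $F=F_0$ and $B=B_0$. The Kalman filter has $E_s=F^s(I-BC)$, so it is a steady-state filter. Let $\Sigma_\nu$ be its innovation covariance, and let $W$ be the block Toeplitz operator of the stable whitening filter
$$W(d)=\Sigma_\nu^{-1/2}\big(I-dCA(I-dF)^{-1}B\big).$$
Direct computation gives
$$W(d)C(I-dA)^{-1}=\Sigma_\nu^{-1/2}C\big(I-dA(I-BC)\big)^{-1},$$
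$$W(d)^{-1}=\big(I+dC(I-dA)^{-1}AB\big)\Sigma_\nu^{1/2}.$$
The matrix $A(I-BC)$ is Schur stable. By the first identity, $K+ZW$ is a filter whenever $Z$ is square summable. Conversely, if $L$ is a filter, then $L-K$ and $(L-K)C(I-dA)^{-1}$ are square summable. By the second identity, so is $Z=(L-K)W^{-1}$.

The stationary error of $L$ is $e_0-Z\nu$, where $e_0$ is the Kalman error and $\nu$ lists the present and past normalized innovations. The sequence $\nu$ is standard Gaussian and independent of $e_0$ [13]. The covariance of $e_0$ is $S_0=(X^{-1}+C^\top\Sigma_v^{-1}C)^{-1}\succ0$, where $X\succeq\Sigma_w$ is the prediction covariance. This proves the first claim.

For any $N$, inflating $\Sigma_v$ by $\lambda I$ leaves the class of filters unchanged and adds $\lambda G(L)$ to $S(L)$. Hence $K(\lambda)$ minimizes $\|Z\|_F^2+\lambda\|K+ZW\|_F^2$. The optimality condition is $Z=-\lambda LW^\top$. Multiplying it by $W$ gives $L(I+\lambda J)=K$, which proves (3). ∎

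At every horizon we write the error of $K+ZW$ as $e=e_0-Z\nu$, with $\nu=WY_N$ when $N$ is finite. We regard the risks as functions of $Z$ when convenient.

### A.3 Proof of Theorem 1

**Step 1: differentiability.** Consider $\Psi$ from (10) on $n\times n$ matrices, at a point where $X$ is invertible and $Y\ne0$. The function $e\mapsto\max_u\|e+Yu\|^2$ is convex, hence differentiable almost everywhere. Every maximizer $u$ supplies the subgradient $2\tilde e=2(e+Yu)$, so $\tilde e$ is almost surely unique.

We have $Y^\top\tilde e\neq0$. Otherwise $u$ would also minimize the convex function $\|e+Yu\|^2$, which would then be constant on the ball, forcing $Y=0$. First-order optimality now gives $u=\varepsilon Y^\top\tilde e/\|Y^\top\tilde e\|$, so $u$ is almost surely unique as well. By Danskin's theorem and dominated convergence, the convex function $\Psi$ is differentiable at $(X,Y)$, with gradient $2(\mathbb E\,\tilde eg^\top,\mathbb E\,\tilde eu^\top)$.

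Let $\mathcal V\ne\{0\}$ be a subspace of $\mathbb R^n$, with orthogonal projection $\Pi$. Matrix square roots are smooth on the set of pairs with $S\succ0$, $G\succeq0$ and $\operatorname{range}G=\mathcal V$. Hence $\Phi$ is differentiable on this set. Its gradient is a pair $(P,Q)$ of symmetric matrices with $Q=\Pi Q\Pi$. Lemma 1(b) gives $P\succeq I$ and $Q\succeq0$. When $\mathcal V=\mathbb R^n$, differentiating (10) gives
$$PX=(1-\theta)X+\theta\,\mathbb E\,\tilde eg^\top,\qquad QY=\theta\,\mathbb E\,\tilde eu^\top,$$
so $P$ and $Q$ are the matrices in (4).

**Step 2: existence and uniqueness.** By Lemma 1, $\mathrm R$ is convex, continuous and coercive in $Z$, so it has a minimizer. Let $\delta$ be an optimal attack against $K+ZW$. Using the same attack against $K+(Z\pm\Delta)W$ gives
$$\mathrm{AR}(Z+\Delta)+\mathrm{AR}(Z-\Delta)-2\,\mathrm{AR}(Z)\ge2\,\mathbb E\|\Delta\nu+\Delta W\delta\|^2. \tag{11}$$
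For $\Delta\ne0$ the right side is positive, since $\Delta\nu$ is unbounded and $\Delta W\delta$ is bounded. Thus $\mathrm R$ is strictly convex.

**Step 3: parts (i) and (ii).** If $\hat L=0$, take all $\lambda_i=\infty$. Otherwise let $\mathcal V=\operatorname{range}\hat L$. Small perturbations $\Delta=\Pi\Delta$ of $\hat Z$ preserve this range. The derivative of $\mathrm R$ along such a perturbation is $2\langle P\hat Z+Q\hat LW^\top,\Delta\rangle$. Hence
$$\Pi P\hat Z+Q\hat LW^\top=0. \tag{12}$$
Since $\Pi P\Pi$ is positive definite on $\mathcal V$, there is a basis $(u_i)$ of $\mathcal V$ with $Qu_i=\lambda_i\Pi Pu_i$ and $\lambda_i\ge0$. Put $t_i=Pu_i$. Multiplying (12) by $u_i^\top$ gives $t_i^\top\hat Z=-\lambda_it_i^\top\hat LW^\top$. Therefore $t_i^\top\hat L(I+\lambda_iJ)=t_i^\top K$, which is (5) by (3).

Because $P\mathcal V\cap\mathcal V^\perp=\{0\}$, any basis of $\mathcal V^\perp$ completes the $t_i$ to a basis of $\mathbb R^n$. The added vectors satisfy (5) with $\lambda_i=\infty$. This proves (i).

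At a filter of full row rank, the gradient of $\mathrm R$ vanishes if and only if $Z+\Lambda LW^\top=0$. This is equivalent to (6), since $Z\mapsto ZW$ is injective. By convexity, it is also equivalent to optimality. In this case $\Pi=I$, and the vectors above satisfy $t_i^\top\Lambda=\lambda_it_i^\top$. This proves (ii).

**Step 4: part (iii).** Let $\hat L$ be the steady-state minimizer. Let $L^N$ be the horizon-$N$ minimizer, with matrices $S^N$ and $G^N$. Comparison with the truncations of $\hat L$ gives $\limsup\Phi(S^N,G^N)\le\mathrm R(\hat L)$.

By Lemma 1(a), every subsequence has a further subsequence along which $(S^N,G^N)\to(S',G')$ and $L^N\to L'$ entrywise. Apply Fatou's lemma to the covariance of (1). It shows that $L'$ is a steady-state filter, that $S(L')\preceq S'$ and $G(L')\preceq G'$, and that
$$\operatorname{tr}\big(S'-S(L')\big)\ge\lambda_{\min}(\Sigma_v)\operatorname{tr}\big(G'-G(L')\big).$$
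The last inequality holds because $\operatorname{tr}S^N-\lambda_{\min}(\Sigma_v)\operatorname{tr}G^N$ is a sum of nonnegative terms.

Lemma 1(b) gives $\mathrm R(L')+\operatorname{tr}(S'-S(L'))\le\mathrm R(\hat L)$. Hence $L'=\hat L$ and $\operatorname{tr}G'=\|\hat L\|_F^2$. Entrywise convergence together with convergence of the norms implies convergence in norm. ∎

## Appendix B: Proofs from Section 3

### B.1 Proof of Lemma 3

**Condition (G1).** The tuples with $(A,C)$ detectable form an open set. It is connected, because scaling $A$ towards zero preserves detectability. The stabilizing Riccati solution is real analytic on this set by the implicit function theorem, since the linearized equation is a Lyapunov equation with a stable coefficient.

Let $\chi_\lambda$ be the characteristic polynomial of $F_\lambda$. Condition (G1) says that four real analytic functions are nonzero: $\det G_0$, $\det F_0$, the discriminant of $\chi_0$, and $\prod_j(\partial_\lambda\chi_\lambda)|_{\lambda=0}(a_j(0))$. It therefore suffices to give one example.

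Take $A=\operatorname{diag}(\alpha_j)$ with distinct $\alpha_j\in(0,1)$, and take identity covariances. Let $C$ have first row $\tau(1,\dots,1)$ and all other rows zero. As $\tau\to0$, the first column of $B_0/\tau$ tends to $(1/(1-\alpha_j^2))_j$. So for small $\tau\ne0$ the pair $(F_0,B_0)$ is controllable, and $G_0\succ0$. Moreover,
$$a_j(\lambda)=\alpha_j-\frac{\tau^2\alpha_j}{(1+\lambda)(1-\alpha_j^2)}+O(\tau^4),$$
analytically in $(\tau,\lambda)$. Thus (G1) holds for small $\tau\neq0$. Consequently, the set $\mathcal U$ of observable systems satisfying (G1) is open and has full measure.

**Condition (G2).** On $\mathcal U$, each $M_j(0)$ has rank one. Let $u_j$ span its range, and let $m_{jl}$ be its columns. Condition (G2) says that each $u_j$ is a cyclic vector of $Q_0$, that is,
$$\prod_j\sum_l\big|\det[m_{jl},\,Q_0m_{jl},\,\dots,\,Q_0^{n-1}m_{jl}]\big|^2\ne0 .$$
This function is real analytic on $\mathcal U$, because in polar coordinates $Q_0$ is an integral of an analytic function over the unit sphere. It suffices to find a system satisfying (G2) in each connected component of $\mathcal U$.

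A change of state $x\mapsto Vx$ with $\det V>0$ preserves each component. It sends $(S_0,G_0,u_j)$ to $(VS_0V^\top,VG_0V^\top,Vu_j)$. We may therefore start from $S_0=I$ and $G_0=\operatorname{diag}(\gamma_i)$. A further change $V=H^{1/2}$, with $H\succ0$, turns $Q_0$ into $H^{1/2}\Omega(H)H^{1/2}$, where
$$\Omega(H)=\mathbb E[gg^\top/\sigma],\qquad \sigma=\sqrt{g^\top HG_0Hg}.$$
So we need an $H$ for which $H\Omega(H)$ has simple spectrum and eigenvectors $\xi_i$ with $\xi_i^\top u_j\ne0$ for all $i,j$.

At $H=\operatorname{diag}(h)$, sign symmetry makes $\Omega$ diagonal. For $i\neq k$, it also shows that the derivative of $H\Omega(H)$ in the direction $\mathbf e_i\mathbf e_k^\top+\mathbf e_k\mathbf e_i^\top$ is supported on the entries $(i,k)$ and $(k,i)$. The latter entry is
$$c_{ki}(h)=\Omega_{ii}-h_k(\gamma_ih_i+\gamma_kh_k)\,\mathbb E[g_i^2g_k^2/\sigma^3].$$
Let $h_k\to0$ with the other entries fixed. The variables $h_kg_k^2/\sigma$ and $h_kg_i^2g_k^2/\sigma^3$ tend to zero almost surely and are bounded by constant multiples of $|g_k|$. Hence $c_{ki}$ and $h_i\Omega_{ii}-h_k\Omega_{kk}$ have positive limits. These functions are analytic in $h$, so there is an $h$ at which they are nonzero for all pairs $i\neq k$.

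At this point $H\Omega(H)$ has simple spectrum. The eigenvector $\xi_i(H)$, normalized to have $i$th coordinate one, is analytic nearby. Its value at the point is $\mathbf e_i$, and its derivative in the direction above is a nonzero multiple of $\mathbf e_k$. If $\xi_i(H)^\top u_j$ vanished identically, every coordinate of $u_j$ would vanish. Therefore all these finitely many analytic functions are nonzero at some nearby $H$. ∎

### B.2 Proof of Theorem 2

Throughout, $\varepsilon$ is small, and the constants in $\lesssim$ and $\gtrsim$ depend only on the system and $\theta$. Put $k=\lfloor r/n\rfloor$, so that $1\le k\le n-1$.

**Step 1: the inflation levels.** We have
$$\operatorname{tr}S_0+\|\hat Z\|_F^2\le\mathrm R(\hat L)\le\mathrm R(K)\to\operatorname{tr}S_0\qquad(\varepsilon\to0).$$
Hence $S(\hat L)\to S_0$ and $G(\hat L)\to G_0\succ0$, and Theorem 1(ii) applies. Since $\|\tilde e-e\|\le\varepsilon\|\hat L\|$, dominated convergence in (4) gives $P\to I$ and $\Lambda/\varepsilon\to\theta Q_0$. By (G2), the ratios $\lambda_i/\varepsilon$ have distinct limits. The vectors $t_i$ can be chosen to converge to an orthonormal eigenbasis $(t_i^0)$ of $Q_0$.

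**Step 2: excess risk and distance.** We claim that
$$\tfrac18\|\Delta\|_F^2\ \le\ \mathrm R(\hat Z+\Delta)-\mathrm R(\hat Z)\ \lesssim\ \|\Delta\|_F^2+\varepsilon^n\|\Delta\|_F. \tag{13}$$
The lower bound holds for all $\Delta$, and the upper bound for $\|\Delta\|_F\le1$.

If $\varepsilon\|W\|\le1/2$, the right side of (11) is at least $\frac12\|\Delta\|_F^2$. The second difference of $\mathrm{SR}$ is $2\|\Delta\|_F^2$, so the second difference of $\mathrm R$ is also at least $\frac12\|\Delta\|_F^2$. Apply this at $\hat Z+\Delta/2$ with increment $\Delta/2$, and use $\mathrm R(\hat Z+\Delta/2)\ge\mathrm R(\hat Z)$. This gives the lower bound.

Since $\mathrm R(\hat Z-\Delta)\ge\mathrm R(\hat Z)$, the upper bound follows from a bound on the second difference of $\mathrm{AR}$ at $\hat Z$. Write an attack as $\delta=-\varepsilon u$ with $\|u\|\le1$. The loss of $\hat L$ is $\|e\|^2+\varepsilon q(u)$, where
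$$q(u)=2f^\top u+u^\top Mu,\qquad f=\hat L^\top e,\qquad M=\varepsilon\hat L^\top\hat L.$$
Define $q_\pm$ in the same way for $\hat Z\pm\Delta$. Let the unit vector $u_0$ maximize $q$. The second difference of $\mathrm{AR}$ equals
$$2\,\mathbb E\|\Delta\nu-\varepsilon\Delta Wu_0\|^2+\varepsilon\sum_\pm\mathbb E\big[\max q_\pm-q_\pm(u_0)\big].$$
The first term is $\lesssim\|\Delta\|_F^2$.

For the second term, optimality gives $f+Mu_0=\mu u_0$ with $\mu\ge\|f\|-\|M\|$. Hence, for unit vectors $u$,
$$q(u)-q(u_0)=-(u-u_0)^\top(\mu I-M)(u-u_0)\le-(\|f\|-2\|M\|)\|u-u_0\|^2 .$$
The functions $q_\pm-q$ are $\ell$-Lipschitz on the unit ball, with
$$\ell\lesssim\|\Delta\|_F(1+\|e\|)+\|\Delta\nu\|.$$
The maxima of $q_\pm$ are attained on the unit sphere. Therefore $\max q_\pm-q_\pm(u_0)$ is always at most $2\ell$, and is at most $\ell^2/(2\|f\|)$ when $\|f\|\ge4\|M\|$.

We have $\|f\|\gtrsim\|e\|$ and $\|M\|\lesssim\varepsilon$. So the event $\|f\|<4\|M\|$ forces $\|e\|\lesssim\varepsilon$, and has probability $\lesssim\varepsilon^n$. Joint Gaussianity gives $\mathbb E[\ell^2\mid e]\lesssim\|\Delta\|_F^2(1+\|e\|^2)$. Finally, $\mathbb E[(1+\|e\|^2)/\|e\|]\lesssim1$ because $n\ge2$. Taking expectations proves (13).

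**Step 3: the upper bound.** By (3), $Z(\lambda)$ is analytic near zero. Let $\sum_{l<k}c_l(\lambda)Z(l\varepsilon)$ be its Lagrange interpolant at $0,\varepsilon,\dots,(k-1)\varepsilon$. The interpolation error at $\lambda_i=O(\varepsilon)$ is $O(\varepsilon^k)$, and $\sum_lc_l=1$. Define $L$ by
$$t_i^\top L=t_i^\top\sum_{l<k}c_l(\lambda_i)K(l\varepsilon),\qquad i=1,\dots,n.$$
This is a filter of order at most $kn$, and its parameter satisfies $\|Z-\hat Z\|_F\lesssim\varepsilon^k$. By (13), its excess risk is $\lesssim\varepsilon^{2k}+\varepsilon^{n+k}\lesssim\varepsilon^{2k}$.

**Step 4: the lower bound.** By (G2), we can fix $\zeta\in\mathbb R^p$ with $(t_i^0)^\top M_j(0)\zeta\ne0$ for all $i,j$. Put $m=(k+1)n>r$. For a filter $L$, let $\mathcal H(L)$ be the $m\times m$ matrix with entries $t_i^\top L_{\alpha+\beta}\zeta$. Its rows are indexed by $1\le i\le k+1$ and $1\le\alpha\le n$, and its columns by $0\le\beta<m$. If $L$ has order at most $r$, then $\mathcal H(L)$ factors through $\mathbb R^r$ and is singular.

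Write $a_{ij}=a_j(\lambda_i)$. By (5) and (7), $\mathcal H(\hat L)=\mathcal D\mathcal A$. Here $\mathcal A=[a_{ij}^\beta]_{(i,j),\beta}$ is a square Vandermonde matrix, and $\mathcal D$ is block diagonal with blocks
$$\big[a_{ij}^\alpha\,t_i^\top M_j(\lambda_i)\zeta\big]_{\alpha,j}.$$
These blocks converge to invertible matrices, so $\|\mathcal D^{-1}\|\lesssim1$.

By (G1) and Step 1, each node $a_{ij}$ is at distance $\gtrsim\varepsilon$ from the $k$ other nodes with the same $j$, and at distance $\gtrsim1$ from the rest. The entries of $\mathcal A^{-1}$ are the coefficients of the Lagrange polynomials on these bounded nodes. Hence $\|\mathcal A^{-1}\|\lesssim\varepsilon^{-k}$.

It follows that $\mathcal H(\hat L)$ is at distance $\gtrsim\varepsilon^k$ from every singular matrix. For $L$ of order at most $r$, we obtain
$$\|Z-\hat Z\|_F\gtrsim\|L-\hat L\|_F\gtrsim\varepsilon^k .$$
The lower bound in (13) completes the proof. ∎

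### B.3 Proof of Theorem 3

The levels in Theorem 1 need not lie in a controlled interval, and the basis need not be well conditioned. We first construct a near-optimal bank that has both properties.

**Step 1: a regularized risk.** Put $\kappa=4/\eta$. For arbitrary symmetric $S$ and $G$, define
$$\tilde\Phi(S,G)=\frac{\eta\bar\varepsilon^2}{n}\operatorname{tr}G+\sup\Big\{\Phi(S',G')-\kappa\operatorname{tr}(S'-S)-\kappa\bar\varepsilon^2\operatorname{tr}(G'-G)\Big\}.$$
The supremum is over positive semidefinite $S'\succeq S$ and $G'\succeq G$. It is finite by Lemma 1(a).

For positive semidefinite arguments, Lemma 1(c) shows that $\sqrt\Phi$ is subadditive. Together with Lemma 1(a), this gives
$$\Phi(S+D,G+D')\le(1+\eta)\Phi(S,G)+2(1+1/\eta)(\operatorname{tr}D+\bar\varepsilon^2\operatorname{tr}D').$$
Since $2(1+1/\eta)\le\kappa$ and $\bar\varepsilon^2\operatorname{tr}G/n\le\Phi(S,G)$, we obtain
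$$\Phi\le\tilde\Phi\le(1+2\eta)\Phi\qquad\text{on positive semidefinite pairs.} \tag{14}$$

For all symmetric $S,G$ and all $D,D'\succeq0$,
$$\operatorname{tr}D+\frac{\eta\bar\varepsilon^2}n\operatorname{tr}D'\ \le\ \tilde\Phi(S+D,G+D')-\tilde\Phi(S,G)\ \le\ \kappa\operatorname{tr}D+(\kappa+1)\bar\varepsilon^2\operatorname{tr}D'.$$
For the first inequality, shift a feasible $(S',G')$ by $(D,D')$ and use Lemma 1(b). For the second, note that a pair feasible for $(S+D,G+D')$ is also feasible for $(S,G)$. Thus $\tilde\Phi$ is monotone and Lipschitz. Wherever it has a gradient $(P,Q)$,
$$I\preceq P\preceq\kappa I,\qquad\frac{\eta\bar\varepsilon^2}nI\preceq Q\preceq(\kappa+1)\bar\varepsilon^2I. \tag{15}$$
Its Clarke generalized gradient is the convex hull of limits of gradients [14, Theorem 2.5.1], so every element of it satisfies (15).

**Step 2: a well-conditioned bank.** The function $Z\mapsto\tilde\Phi(S(L),G(L))$ is coercive. It is weakly lower semicontinuous, because Gram matrices can only decrease under weak limits and $\tilde\Phi$ is continuous and monotone. Let $L=K+ZW$ minimize it. By (14),
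$$\mathrm R(L)\le(1+2\eta)\mathrm R(\hat L).$$

We use the following form of Clarke's chain rule [14, Proposition 2.3.2 and Theorem 2.3.10]. If $f$ is locally Lipschitz, $F$ is continuously differentiable on a Banach space, and $Z$ minimizes $f\circ F$, then some element of the generalized gradient of $f$ at $F(Z)$ annihilates the range of $F'(Z)$. Here this gives
$$PZ+QLW^\top=0$$
for some pair satisfying (15).

Write $P^{-1/2}QP^{-1/2}=O^\top\operatorname{diag}(\lambda_i)O$ with $O$ orthogonal, and let $T=OP^{1/2}$ have rows $t_i^\top$. As in the proof of Theorem 1,
$$t_i^\top Z=-\lambda_it_i^\top LW^\top,\qquad t_i^\top L=t_i^\top K(\lambda_i). \tag{16}$$
By (15),
$$\|T\|\,\|T^{-1}\|\le\sqrt\kappa,\qquad\frac{\eta^2\bar\varepsilon^2}{4n}\le\lambda_i\le\frac{5\bar\varepsilon^2}\eta .$$

**Step 3: a rational identity.** Fix distinct $\beta_1,\dots,\beta_k\in[3b/4,b]$. For $\gamma\in[1,b]$, put
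$$\phi(s)=\frac1s\prod_{l=1}^k\frac{\beta_ls}{1+\beta_ls},\qquad\alpha(\gamma)=-\frac1\gamma\prod_{l=1}^k\Big(1-\frac\gamma{\beta_l}\Big).$$
There are real numbers $c_l(\gamma)$ with sum one such that
$$\frac1{1+\gamma s}-\sum_l\frac{c_l(\gamma)}{1+\beta_ls}=\frac{\alpha(\gamma)\phi(s)}{1+\gamma s}. \tag{17}$$
This is trivial if $\gamma$ is one of the $\beta_l$. Otherwise $\alpha(\gamma)\phi(-1/\gamma)=1$. The function $(1-\alpha(\gamma)\phi(s))/(1+\gamma s)$ then has only simple poles at the points $-1/\beta_l$, vanishes at infinity, and equals one at zero. Its partial fraction expansion is (17).

We have $|\alpha(\gamma)|\le(1-1/b)^k$. For $s>0$ we also have $0\le\phi(s)\le\min(1/s,\,b^2s)$, and so
$$\sum_{j\in\mathbb Z}\phi(b^js)^2\le\frac{2b^2}{1-b^{-2}}\le b^4,\qquad 0\le\phi_1(s):=\frac{\phi(s)}s\le b^2. \tag{18}$$
Both bounds also hold at $s=0$, with $\phi_1$ extended by continuity.

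**Step 4: moving the levels to a grid.** Let $\mu_j=b^j\eta^2\bar\varepsilon^2/(4n)$ for $0\le j<\lceil\log_b(20n/\eta^3)\rceil$, and let $\mathcal G=\{\mu_j\beta_l/\bar\varepsilon^2\}$. Write $\lambda_i=\gamma_i\mu_{j(i)}$ with $\gamma_i\in[1,b]$. Define $L'=K+Z'W$ by
$$t_i^\top L'=t_i^\top\sum_lc_l(\gamma_i)K(\mu_{j(i)}\beta_l).$$
This filter has the form required in the theorem. Substituting $s=\mu_{j(i)}J$ in (17) gives
$$t_i^\top(L-L')=\alpha(\gamma_i)\,t_i^\top L\,\phi(\mu_{j(i)}J). \tag{19}$$
Put $\zeta=b^2(1-1/b)^k$. By (18) and the spectral theorem, every vector $\delta$ satisfies
$$\|T(L-L')\delta\|^2\le(1-1/b)^{2k}\sum_j\|TL\,\phi(\mu_jJ)\delta\|^2\le\zeta^2\|TL\|^2\|\delta\|^2 .$$
Next, $\phi(\mu J)=\mu W^\top\phi_1(\mu WW^\top)W$. Combining this with (16), (19) and the injectivity of $Z\mapsto ZW$ gives
$$t_i^\top(Z-Z')=-\frac{\alpha(\gamma_i)}{\gamma_i}\,t_i^\top Z\,\phi_1(\mu_{j(i)}WW^\top).$$
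Hence $\|T(Z-Z')\|_F\le\zeta\|TZ\|_F$. Finally, Lemma 1(c) and (a) yield
$$\begin{aligned}\sqrt{\mathrm R(L')}&\le\sqrt{\mathrm R(L)}+\|Z-Z'\|_F+\bar\varepsilon\|L-L'\|\\&\le\sqrt{\mathrm R(L)}+\sqrt\kappa\,\zeta\,\big(\|Z\|_F+\bar\varepsilon\|L\|\big)\\&\le\big(1+\sqrt{2\kappa}\,\zeta\big)\sqrt{\mathrm R(L)}.\end{aligned}$$
Together with Step 2, this proves the theorem. ∎

### B.4 Proof of Theorem 4

**Step 1: the system.** Put $\Gamma=\lceil300\rho\rceil$. Let $m\geq1$ be the largest integer with $1+\Gamma^4+\dots+\Gamma^{4(m-1)}\le n$. Then $n<2\Gamma^{4m}\le(400\rho)^{4m}$, so
$$m\ge\frac{\log n}{4\log(400\rho)}. \tag{20}$$
For $1\le j\le m$, set
$$q_j=\Gamma^{4(m-j)},\qquad\tau_j=\Gamma^{2j},\qquad\bar\varepsilon^2=m\Gamma^{4m},\qquad\omega_j=\frac{\tau_j}{\bar\varepsilon^2}=\frac1{mq_j\tau_j}.$$
Choose disjoint groups of coordinates of sizes $q_1,\dots,q_m$. Place any remaining coordinates in group $0$, with $\tau_0=2$ and $\omega_0=1/(4n\bar\varepsilon^2)$.

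Let $z_t$ be the state of the ring system (8). Our system has state $x_t=Dz_t$, where $D$ is diagonal and $D_{ii}^2=\omega_j$ for $i$ in group $j$. It satisfies Assumption 1, and $A^n=I$.

Write row $i$ of a filter as $D_{ii}\,(h_i(s))_{s\ge0}$. With congruences taken modulo $n$, define
$$f_i(s)=\mathbf 1[s\equiv i]-\sum_{0\le s'\le s,\ s'\equiv s}h_i(s'),\qquad s\in\mathbb Z .$$
In the coordinates $z$, row $i$ of $E_s$ is a permutation of $f_i(s),\dots,f_i(s-n+1)$. Hence
$$\mathrm{SR}(L)=\sum_iD_{ii}^2\Big(\|f_i\|^2+\frac in+2\|h_i\|^2\Big), \tag{21}$$
where the norms are taken over $s\ge0$.

**Step 2: a good filter.** For $i$ in group $j$, take $h_i(i+an)=\tau_j^{-1}(1-1/\tau_j)^a$ for $a\ge0$, and $h_i=0$ elsewhere. Then $\|f_i\|^2\le\tau_j-1$ and $\|h_i\|^2\le1/\tau_j$. The bracket in (21) is at most $2\tau_j$, so $\mathrm{SR}\le2+4n\omega_0\le3$. The rows have disjoint supports, so $\bar\varepsilon^2\|G\|\le1$. By Lemma 1(a), $\mathrm R(\hat L)\le8$.

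**Step 3: consequences of near-optimality.** Now let $L$ have finite order $r$, with $\mathrm R(L)\le8\rho$. By Lemma 1(a), every $i$ in a group $j\ge1$ satisfies
$$\|h_i\|^2\le8\rho/\tau_j. \tag{22}$$
By (21) and Markov's inequality, there is a set $\mathcal J\subset\{1,\dots,m\}$ with $|\mathcal J|\ge m/2$ such that each group $j\in\mathcal J$ contains a coordinate $i_j$ with
$$\|f_{i_j}\|^2\le16\rho\,\tau_j. \tag{23}$$
These bounds say that $f_{i_j}$ changes little over far fewer than $\tau_j$ periods, and is small on average over far more. We convert this into a bound on a rank.

For $j\in\mathcal J$ and $a\ge0$, define the $n\times n$ matrices
$$\mathcal F_j(a)=\big[f_{i_j}(an+\alpha+\beta)\big]_{0\le\alpha,\beta<n},\qquad\mathcal P_j=\big[\mathbf 1[\alpha+\beta\equiv i_j]\big]_{0\le\alpha,\beta<n}.$$
The matrix $\mathcal P_j$ is a permutation matrix. Up to sign, the entries in one row of $\mathcal F_j(a)-\mathcal P_j$ are sums of at most $a+2$ values of $h_{i_j}$, taken from distinct residue classes. By Cauchy–Schwarz, (22) and (23),
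$$\|\mathcal F_j(a)-\mathcal P_j\|_F^2\le\frac{8\rho n(a+2)}{\tau_j},\qquad\sum_{a\ge0}\|\mathcal F_j(a)\|_F^2\le16\rho n\tau_j. \tag{24}$$

For $l\ge1$, let $\mathcal M_{jl}$ be the average of $\mathcal P_j^\top\mathcal F_j(a)$ over $0\le a<\Gamma^{2l-1}$. Use the first bound in (24) when $l\le j$, and the second when $l>j$. Jensen's inequality gives
$$\big\|\mathcal M_{jl}-\mathbf 1[l\le j]\,I\big\|_F^2\le16\rho n\,\Gamma^{-|2(j-l)+1|}.$$
For fixed $j$, the right sides sum over $l$ to at most $33\rho n/\Gamma$.

Let $\mathcal B$ be the square block matrix with blocks $\mathcal M_{jl}-\mathcal M_{j,l+1}$, for $j,l\in\mathcal J$. Then
$$\|\mathcal B-I\|_F^2\le\frac{132\rho\,n|\mathcal J|}\Gamma\le\frac{n|\mathcal J|}2.$$
The nullity of $\mathcal B$ is at most $\|\mathcal B-I\|_F^2$. Therefore
$$\operatorname{rank}\mathcal B\ge\frac{n|\mathcal J|}2\ge\frac{nm}4 .$$

**Step 4: the rank is at most the order.** Take a minimal realization of $L$, so that $h_i(s)=c_i^\top A_f^{s-1}B_f$ for $s\ge1$. The matrix $A_f$ is Schur stable, because $L$ is square summable. We have $f_i(s)\to0$ and $f_i(s)-f_i(s+n)=h_i(s+n)$. Hence, for $s\ge0$,
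$$f_i(s)=\sum_{a\ge1}h_i(s+an)=c_i^\top A_f^{s}\,A_f^{n-1}(I-A_f^n)^{-1}B_f .$$
It follows that $\mathcal F_j(a)=\mathcal O_jA_f^{an}\mathcal C$. Here $\mathcal O_j\in\mathbb R^{n\times r}$ does not depend on $a$, and $\mathcal C\in\mathbb R^{r\times n}$ depends on neither $a$ nor $j$.

Each block of $\mathcal B$ is therefore an $n\times r$ matrix depending only on $j$, multiplied by an $r\times n$ matrix depending only on $l$. So $r\ge\operatorname{rank}\mathcal B\ge nm/4$, and (20) completes the proof. ∎
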